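\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathsf{H}^2}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{The Price of Unknown Transitions in Online RLHF\\ with General Function Approximation}
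\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online reinforcement learning from human feedback (RLHF) is often expected to match the $\sqrt T$ regret of standard RL without learning a transition model. We show that this can be impossible. We consider an arbitrary class of $N$ value and reward hypotheses, not necessarily a product over the $H$ steps, that is realizable and complete and whose greedy policies have coverability $C$. With per-step rewards these conditions give $\sqrt T$ regret. With preferences, we prove that the minimax regret is $\widetilde\Theta((H^2C\log N)^{1/3}T^{2/3})$. If the learner also has a transition class of log-size $\Lambda$, the optimal dependence on $T$ and $\Lambda$ becomes $\sqrt T+(T\min\{T,\Lambda\})^{1/3}$. Both rates are attained by a Thompson sampling algorithm that occasionally switches to the Markov projection of its posterior. The lower bound holds even when the learner knows the exact expected next-step value of every hypothesis. Thus RLHF can require knowledge of the dynamics that none of the candidate value functions contains.
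\end{abstract}

\section{Introduction}
RLHF trains an agent from comparisons of whole trajectories, and it is now a standard tool in control and in language modeling~\cite{christiano,ouyang}. In both areas the environment is usually much harder to describe than the values and rewards that matter for the task. This makes model-free guarantees attractive, since they do not depend on the complexity of the transitions.

Feng and Fu~\cite{feng} pursue such a guarantee for Thompson sampling (TS). They state a $\sqrt T$ regret bound of the same form as in standard RL. Their analysis takes the transition kernel as known, and they remark that an estimate could replace it without affecting the leading term. This raises a question that concerns every algorithm: does the regret of RLHF depend on how much is known about the transitions?

In this work, we answer the question under coverability~\cite{xie}, a per-step condition known to make trajectory feedback learnable~\cite{chen}. Let $\Lambda$ be the log-size of a class containing the true kernel. The optimal rates in $T$ and $\Lambda$ are as follows.
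\begin{center}
\begin{tabular}{lccc}
\toprule
Feedback & Known transitions & Transition class & Model-free\\
\midrule
Per-step rewards~\cite{xie,liu} & $\sqrt T$ & $\sqrt T$ & $\sqrt T$\\
Preferences (this work) & $\sqrt T$ & $\sqrt T+(T\min\{T,\Lambda\})^{1/3}$ & $T^{2/3}$\\
\bottomrule
\end{tabular}
\end{center}
Our contributions are the following.

First, we prove a $T^{2/3}$ \emph{lower bound for model-free RLHF}. It applies to every learner, with two actions and a known prior. For the Bradley--Terry--Luce (BTL) link it is tight up to logarithms in the number of rounds, the horizon, the coverability and the log-size of the class. To our knowledge, it is the first separation between the regret exponents of preference feedback and reward feedback under coverability.

Second, we determine \emph{the value of a transition class}. The rate $\sqrt T$ is attainable exactly when $\Lambda$ is at most about $\sqrt T$. Beyond that point the regret grows as $(T\Lambda)^{1/3}$, until the class becomes useless at $\Lambda\approx T$.

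Third, we attain these rates by \emph{posterior sampling}, in both the Bayesian and the frequentist sense. The algorithm never plans in its estimated model. It uses the model only to make exploration cheaper.

Our hypothesis class may tie the steps together, as shared parameters or a correlated prior do, and the lower bound uses this freedom. It does not apply when coverability is assumed for all step-by-step concatenations of the greedy policies.

\subsection{Related works}
{\bf RLHF theory.} Regret of order $\sqrt T$ is known when the trajectory reward and the transition model both have small eluder dimension~\cite{human,wu}. These bounds scale as $\sqrt{T\Lambda}$. Wang, Liu and Jin~\cite{wang} reduce RLHF to standard RL under an eluder condition on trajectory rewards. Eluder conditions on single steps do not control sums over steps: Chen, Jia, Rakhlin and Xie~\cite{chen} prove an exponential lower bound for outcome feedback with $H=2$ and generalized linear rewards. For this reason we use coverability in place of the Bellman eluder dimension of~\cite{feng}.

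{\bf Trajectory feedback under coverage.} The offline problem is treated in~\cite{jia,ren}. The closest work is~\cite{chen}, which finds an $\epsilon$-optimal policy with $\widetilde O(CH^3/\epsilon^2)$ episodes for product classes, up to the per-step entropy. Exploring and then committing turns this into $T^{2/3}$ regret, so that exponent is not new as an upper bound. We take from~\cite{chen} the idea of switching to a reference policy inside an episode, and our variance argument is related to the change of measure in~\cite{jia}. The lower bound and the dependence on $\Lambda$ are new. Sun et al.~\cite{sun} separate model-based from model-free RL with observed rewards. Our separation occurs under assumptions that make reward feedback easy without a model.

{\bf Thompson sampling.} We keep the lagged comparator of~\cite{wu,feng}. The Bayesian analysis uses information gain~\cite{russo}, and the frequentist version uses a feel-good term~\cite{zhang}. The confidence set and its analysis follow~\cite{jin,xie}.

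\section{Preliminary}
{\bf Notation:} We write $[n]=\{1,\ldots,n\}$, $\ip dg=\sum_xd(x)g(x)$ and $\Hel(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. A tilde hides factors polylogarithmic in $T$, $H$ and $C$.

{\bf Markov decision processes (MDP).} An episodic MDP has finite state and action spaces of arbitrary size, horizon $H$, initial state $s_1$, kernels $P_h$ and rewards $r_h^*\ge0$. Put $x_h=(s_h,a_h)$ and $r(\tau)=\sum_hr_h(x_h)$ for a trajectory $\tau$. Returns lie in $[0,1]$. The law of $x_h$ under a policy $\pi$ is $d_h^\pi$, and $(P_hV)(x)=\Eb_{s'\sim P_h(\cdot|x)}V(s')$. The optimal value functions are $Q^*$ and $V^*$.

{\bf Reinforcement learning with human feedback.} In round $t$ the learner runs two policies $\pi_t^0,\pi_t^1$ independently. It sees the trajectories $\tau_t^0,\tau_t^1$ and a label $o_t\in\{0,1\}$ with
\[
\Pb(o_t=0\mid\tau_t^0,\tau_t^1)=\Phi\big(r^*(\tau_t^0)-r^*(\tau_t^1)\big).
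\]
Its performance is measured by $\Reg(T)=\sum_{t=1}^T\big(2V_1^*-V_1^{\pi_t^0}-V_1^{\pi_t^1}\big)(s_1)$.

\begin{assumption}[Link]\label{as:link}
The known link $\Phi:[-1,1]\to[0,1]$ satisfies $\kappa^{-1}\le\Phi'\le\bar\kappa^{-1}$.
\end{assumption}
Necessarily $\kappa\ge2$. The BTL link $\Phi(x)=1/(1+e^{-x})$ has $\kappa<6$ and $\bar\kappa=4$.

\subsection{Function approximation}
The learner has a class $\Theta$ with $|\Theta|\le N$, where $N\ge3$. Each $\theta\in\Theta$ specifies $[0,1]$-valued functions $f_h^\theta$ and $r_h^\theta$, with $r^\theta(\tau)\le1$ on feasible trajectories, and a greedy policy $\pi^\theta$ for $f^\theta$. Write $V_h^\theta(s)=\max_af_h^\theta(s,a)$, $V_{H+1}^\theta=0$ and $d_h^\theta=d_h^{\pi^\theta}$.

\begin{assumption}[Realizability]
Some $\theta^*\in\Theta$ has $f^{\theta^*}=Q^*$ and $r^{\theta^*}=r^*$.
\end{assumption}

\begin{assumption}[Completeness]
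The learner has classes $\Gc_h$ of at most $N$ functions with values in $[0,1]$, and $P_hV_{h+1}^\theta\in\Gc_h$ for all $\theta$ and $h$.
\end{assumption}
Ordinary Bellman completeness gives such classes at the cost of squaring $N$: take differences of value and reward functions.

\begin{assumption}[Transition class]
The learner has classes $\Pc_h\ni P_h$ with $\log|\Pc_h|\le\Lambda$.
\end{assumption}
The case $\Lambda=0$ is that of known transitions. We write $\Lambda=\infty$ for the \emph{model-free} case, in which no such class is given.

Define the gap $\Delta_h^\theta(s,a)=V_h^\theta(s)-f_h^\theta(s,a)\in[0,1]$ and the residual $e_h^\theta=f_h^\theta-r_h^\theta-P_hV_{h+1}^\theta$. For any policy $\pi$, Markov or not, telescoping gives
\begin{equation}\label{eq:gap}
\Eb_\pi\sum_h\Delta_h^\theta(x_h)=V_1^\theta(s_1)-\sum_h\ip{d_h^\pi}{r_h^\theta+e_h^\theta}.
\end{equation}
This quantity is zero for $\pi=\pi^\theta$. For $\theta=\theta^*$ it is the suboptimality of $\pi$.

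\subsection{Coverability}
\begin{assumption}[Coverability~\cite{xie}]\label{as:cov}
The measures $\mu_h(x)=\max_{\theta\in\Theta}d_h^\theta(x)$ satisfy $\sum_x\mu_h(x)\le C$ for all $h$.
\end{assumption}
The learner knows $C$ but not $\mu_h$.

\section{Posterior sampling}
We use two rules for the sampling distribution $p_t$ on $\Theta$. Let $\varphi_t^\theta=\Phi(r^\theta(\tau_t^0)-r^\theta(\tau_t^1))$, and let $\ell_t(\theta)\in\{\varphi_t^\theta,1-\varphi_t^\theta\}$ be the likelihood of $o_t$.

In the Bayesian setting the MDP is drawn from a known prior, and the assumptions hold almost surely with the same classes. We use the exact posterior
\begin{equation}\label{eq:post}
p_t(\theta)=\Pb(\theta^*=\theta\mid\text{history before round }t).
\end{equation}
If the prior makes $\theta^*$ independent of $P$, this is proportional to $p_1(\theta)\prod_{k<t}\ell_k(\theta)$, as in~\cite{feng}.

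In the frequentist setting, write $x_{k,h}$ and $s_{k,h}$ for the entries of $\tau_k^0$. Let $\beta=\log(2N^2HT)$, $\Vc_0=\Theta$ and
\begin{align*}
\Lc_{t,h}^\theta(g)&=\sum_{k<t}\big(g(x_{k,h})-V_{h+1}^\theta(s_{k,h+1})\big)^2,\\
\Vc_t&=\Big\{\theta\in\Vc_{t-1}:\Lc_{t,h}^\theta(f_h^\theta-r_h^\theta)\le\min_{g\in\Gc_h}\Lc_{t,h}^\theta(g)+\beta\text{ for all }h\Big\}.
\end{align*}
With the truncated gap $b^\theta(\tau)=\min\{1,\sum_h\Delta_h^\theta(x_h)\}$, we use
\begin{equation}\label{eq:fg}
p_t(\theta)\propto\one\{\theta\in\Vc_t\}\,w_t(\theta),\qquad w_t(\theta)=\prod_{k<t}e^{\lambda b^\theta(\tau_k^0)}\sqrt{\ell_k(\theta)}.
\end{equation}
This favors hypotheses under which past play could have been much better. If all weights vanish, $p_t$ is uniform.

\subsection{Markov projection}
Let $\widehat P_{t,h}$ be the average of the kernels $P'\in\Pc_h$ with weights proportional to $\prod_{k<t}P'(s_{k,h+1}|x_{k,h})$.

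\begin{definition}[Markov projection]
Let $\widehat d_{t,h}$ be the law of $x_h$ when $\theta\sim p_t$ and $\pi^\theta$ is run under $\widehat P_t$. The Markov projection of $p_t$ is the policy $\sigma_{t,h}(a|s)\propto\widehat d_{t,h}(s,a)$. It is uniform at states of zero mass, and uniform everywhere if $\Lambda=\infty$.
\end{definition}
This construction is classical~\cite{derman}. The policy $\sigma_t$ forgets which hypothesis was drawn, yet under $\widehat P_t$ it has the same state-action marginals as Thompson sampling.

\section{Thompson sampling algorithm and minimax regret}
\subsection{Algorithm}
\begin{algorithm}[ht]
\caption{Thompson sampling with a Markov switch}\label{alg}
\begin{algorithmic}[1]
\STATE Input: switching probability $\gamma\le1/2$ and an arbitrary policy $\pi_0^0$.
\FOR{$t=1,\ldots,T$}
\STATE Form $p_t$ by \eqref{eq:post} or \eqref{eq:fg}, and its Markov projection $\sigma_t$. Draw $\theta_t\sim p_t$.
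\STATE With probability $\gamma$ draw $j_t$ uniformly from $[H]$. Otherwise set $j_t=H+1$.
\STATE Let $\pi_t^0$ follow $\pi^{\theta_t}$ at steps $h<j_t$ and $\sigma_t$ at steps $h\ge j_t$. Set $\pi_t^1=\pi_{t-1}^0$.
\STATE Run both policies and observe $(\tau_t^0,\tau_t^1,o_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

{\bf Algorithm description.} With $\gamma=0$ and the exact posterior, Algorithm~\ref{alg} is ordinary TS with a lagged comparator. The switch prevents reward errors at different steps from cancelling in the return. This works however inaccurate $\widehat P_t$ is. The accuracy of $\widehat P_t$ only determines how much regret a switch causes. We make no claim of computational efficiency.

\subsection{Theoretical guarantee}
\begin{theorem}[Upper bound]\label{thm:up}
Let Assumptions~\ref{as:link}--\ref{as:cov} hold and $T\ge2$. Put
\[
\Gamma=\kappa^2H^2C\log N,\quad W=\min\{T,H^2\Lambda\},\quad
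\gamma=\min\Big\{\frac12,\Big(\frac{\Gamma T}{W^2}\Big)^{1/3}\Big\},\quad
\lambda=\frac{1}{6\kappa H}\sqrt{\frac{\gamma\log N}{CT}}.
\]
Then Algorithm~\ref{alg} satisfies
\[
\Eb\,\Reg(T)=O\Big(\sqrt{\Gamma T}+(\Gamma TW)^{1/3}+H\sqrt{CT\beta\log T}\Big).
\]
With \eqref{eq:post} this holds for every prior, and with \eqref{eq:fg} it holds for every MDP.
\end{theorem}

Our main result shows that the middle term is necessary.

\begin{theorem}[Lower bound]\label{thm:low}
Let Assumption~\ref{as:link} hold with $\bar\kappa\ge1$ and $1/4\le\Phi\le3/4$, as it does for BTL. Put $n=12+\lceil\log_2(THC)\rceil$, and suppose that
\[
C\ge128,\qquad H\ge4n+2,\qquad 4n\le\log N\le T,\qquad 5n^2\le\Lambda\le\infty.
\]
There are classes $\Theta,\Gc_h,\Pc_h$ and a prior on two-action MDPs satisfying Assumptions~\ref{as:link}--\ref{as:cov} such that every learner has
\[
\Eb\,\Reg(T)\ge\frac{c}{n^{4/3}}\min\Big\{T,\ \bar\kappa\sqrt{CT\log N}+\big(\bar\kappa^2H^2C\log N\cdot T\min\{T,\Lambda\}\big)^{1/3}\Big\},
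\]
where $c>0$ is absolute. Each $f^\theta$ has a unique greedy policy, and $P_hV_{h+1}^\theta=f_h^\theta-r_h^\theta$ for all $\theta$ and $h$ in every MDP of the prior. The bound without the cube-root term also holds for $\Lambda=0$.
\end{theorem}

The identity in the theorem means that the learner knows every function $P_hV_{h+1}^\theta$ from the start. So even an exact value-equivalent model in the sense of~\cite{grimm}, which reproduces these functions, does not restore $\sqrt T$ regret.

\begin{corollary}[Minimax regret]
Take the BTL link and $C,H,N,T$ as in Theorem~\ref{thm:low}. In the worst case over classes, the minimax regret of model-free RLHF is
\[
\widetilde\Theta\Big(\min\big\{T,\ (H^2C\log N)^{1/3}\,T^{2/3}\big\}\Big).
\]
If $H$, $C$ and $\log N$ are polylogarithmic in $T$, then for every $\Lambda\in[0,\infty]$ the minimax regret is
\[
\widetilde\Theta\Big(\sqrt T+\big(T\min\{T,\Lambda\}\big)^{1/3}\Big).
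\]
\end{corollary}
\begin{proof}
Combine the two theorems. For the first claim, $\sqrt{\Gamma T}\le\Gamma^{1/3}T^{2/3}$ whenever $\Gamma\le T$. For the second, the cube-root term is $\widetilde O(\sqrt T)$ when $\Lambda<5n^2$.
\end{proof}

With per-step rewards, the same assumptions give regret $\widetilde O(H\sqrt{CT\log N})$ even for $\Lambda=\infty$. This is the argument of~\cite{xie}, and Appendix~\ref{app:bell} checks that it needs no product structure.

\subsection{Key ideas in proving Theorem~\ref{thm:low}}
As in partial monitoring~\cite{cesa}, the exponent $2/3$ appears when information is available only from costly actions. The difficulty is to arrange this with small coverability, in a way that the value class does not reveal.

{\bf Hiding the rewards.} A block of the hard MDP starts with a random array $X$ of bits. The agent shifts the array by a word $u$, one coordinate per step. The entry at the origin is cleared, and the agent then shifts by a word $u'$. If $u'=u$, the net effect is to clear $X(u)$. Shifts preserve the law of the array, so all $2^n$ such policies together have constant coverability. The first and last rewards both depend on the entry at a secret position $u^*$, and they cancel exactly unless $u=u^*$. To learn, the agent must deviate from this pattern. The device of doing and undoing a computation around a single write is familiar from register programs~\cite{benor}.

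{\bf Making deviations costly.} One more bit of the state accumulates a secret parity of the actions, under a mask that makes it look like noise. A deviation that fails the parity check raises an alarm, after which half of the return is locked behind a password. An optimal agent knows the password, so the alarm changes no optimal value. No greedy policy raises the alarm, so the password states do not affect coverability. A learner who knows the transitions can pick a deviation that passes the check. Other learners must gamble.

{\bf Balancing.} Suppose that a fraction $q$ of the checks is active. A soft-covering argument~\cite{wyner} imitates this for $T$ rounds with a class of log-size $\Lambda\approx qT$. If the total gain from learning is $\epsilon$ per episode, each deviation costs about $q$ and reveals about $\epsilon^2/(H^2C)$ nats. The regret is then about $\min\{\epsilon T,\,qH^2C\log N/\epsilon^2\}$, and we optimize over $\epsilon$. The proof is in Appendix~\ref{app:low}.

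\subsection{Proof sketch of Theorem~\ref{thm:up}}
The complete proof is in Appendix~\ref{app:up}.

{\bf Step I: Simplifying the regret term.} We replace the true gaps by the gaps of a fresh draw from $p_t$. These form a known nonnegative cost.

{\bf Step II: Bounding the cost of a switch.} Nonnegative costs transfer between $P$ and $\widehat P_t$ up to a constant factor and a \emph{squared} Hellinger distance. Switching therefore adds only $O(\gamma W)$ in total.

{\bf Step III: Assigning credit.} After a switch, the variance of a return error controls its per-step advantages. Coverability then bounds the cost of TS by the error in predicting labels.

{\bf Step IV: Summing over rounds.} The remaining terms total $O(\sqrt{\Gamma T/\gamma})$, apart from the Bellman residuals. The stated $\gamma$ balances this against $\gamma W$.

\section{Conclusion}
We determined how the regret of online RLHF under coverability depends on knowledge of the transitions. With per-step rewards the rate is $\sqrt T$ regardless. With preferences it moves from $\sqrt T$ to $T^{2/3}$ as the transition class grows, and Thompson sampling with a Markov switch attains it throughout. The model-free rate is tight in all of $T$, $H$, $C$ and $\log N$. For small $\Lambda$ our bounds differ by up to a factor of $H$, which we leave open.

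\appendix
\section{Squared Bellman error}\label{app:bell}
Throughout, $\Eb_t$ conditions on the true MDP and on the history before round $t$. The symbol $\Eb_\theta$ averages over a fresh draw $\theta\sim p_t$, independent of the trajectories of round $t$. Put
\[
\bar d_{t,h}=\Eb_\theta d_h^\theta,\qquad B_t=\Eb_\theta\sum_h\ip{d_h^\theta+\bar d_{t,h}}{|e_h^\theta|}.
\]
Since $\gamma\le1/2$, the conditional law of $x_{t,h}$ is at least $\bar d_{t,h}/2$. Also $|e_h^\theta|\le2$.

\begin{lemma}\label{lem:conf}
With probability at least $1-1/T$, for all $t$ we have $\theta^*\in\Vc_t$, and $\sum_{k<t}\ip{\bar d_{k,h}}{(e_h^\theta)^2}\le20\beta$ for all $\theta\in\Vc_t$ and all $h$.
\end{lemma}
\begin{proof}
Fix $\theta$, $h$ and $g\in\Gc_h\cup\{f_h^\theta-r_h^\theta\}$. Let $g^\circ=P_hV_{h+1}^\theta$ and $\phi=g-g^\circ$, so $|\phi|\le2$. The $k$th term of $\Lc_{t,h}^\theta(g)-\Lc_{t,h}^\theta(g^\circ)$ is $U_k=\phi^2-2\phi\zeta$. Given $x_{k,h}$ and the past, the noise $\zeta$ is centered and lies in an interval of length one. Hoeffding's lemma gives $\Eb_k[e^{-U_k}\mid x_{k,h}]\le e^{-\phi^2/2}\le1-\phi^2/5$. Hence $\exp\sum_{k<t}(\Eb_k\phi^2/5-U_k)$ is a supermartingale. By Ville's inequality and a union bound over at most $2N^2H$ choices, with probability at least $1-1/T$,
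\[
\tfrac15\sum_{k<t}\Eb_k\phi(x_{k,h})^2\le\Lc_{t,h}^\theta(g)-\Lc_{t,h}^\theta(g^\circ)+\beta\qquad\text{for all }t,\theta,h,g.
\]
For $\theta=\theta^*$ we have $g^\circ=f_h^\theta-r_h^\theta$, so $\theta^*$ is never removed. For $\theta\in\Vc_t$ take $g=f_h^\theta-r_h^\theta$. Then $\phi=e_h^\theta$, and the right side is at most $2\beta$ because $g^\circ\in\Gc_h$.
\end{proof}

\begin{lemma}\label{lem:bell}
Under either sampling rule, $\Eb\sum_tB_t=O(H\sqrt{CT\beta\log T})$.
\end{lemma}
\begin{proof}
A draw from $p_t$ lies outside $\Vc_t$ with probability at most $1/T$. For \eqref{eq:post} this holds because the draw and $\theta^*$ have the same law given the history. Such draws, and the failure of Lemma~\ref{lem:conf}, contribute at most $8H$ in total. We bound the rest for a fixed $h$ and drop that index.

Let $S_t=\sum_{k<t}\bar d_k$ and ignore points with $\mu(x)=0$. Call $(t,x)$ early if $S_t(x)<\mu(x)$, and late otherwise. For each $x$, the early values of $\bar d_t(x)$ sum to at most $2\mu(x)$. So early pairs contribute at most $\min\{8C,4T\}\le6\sqrt{CT}$.

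For late pairs, $\bar d_t/S_t\le2\log(S_{t+1}/S_t)$, and this sums over $t$ to at most $2\log T$. Moreover $\Eb_\theta(d^\theta+\bar d_t)^2\le4\mu\bar d_t$. By Cauchy--Schwarz, late pairs contribute at most
\[
\Big(\sum_{(t,x)\text{ late}}\frac{4\mu(x)\bar d_t(x)}{S_t(x)}\Big)^{1/2}
\Big(\sum_t\Eb_\theta\one\{\theta\in\Vc_t\}\ip{S_t}{(e^\theta)^2}\Big)^{1/2}
\le\sqrt{8C\log T\cdot20\beta T}.\qedhere
\]
\end{proof}

{\bf Per-step rewards.} If rewards are observed, define $\Vc_t$ with the target $(r_h^*+V_{h+1}^\theta)/2$, the candidate $f_h^\theta/2$ and the comparison class $\{(r_h^{\theta'}+g)/2:\theta'\in\Theta,\ g\in\Gc_h\}$. Both proofs then apply to the Bellman residual $f_h^\theta-r_h^*-P_hV_{h+1}^\theta$, with $N^2$ in place of $N$. Play the greedy policy of the $\theta\in\Vc_t$ with the largest $V_1^\theta(s_1)$. Its suboptimality is at most the sum of its expected Bellman residuals, so the regret is $O(H\sqrt{CT\beta\log T})$.

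\section{Proof of Theorem~\ref{thm:up}}\label{app:up}
We may assume $T\ge\log N$, since otherwise $2T\le\sqrt{\Gamma T}$. Define
\begin{align*}
O_t&=\Eb_\theta\Eb_t\big[b^{\theta^*}(\tau_t^0)-b^\theta(\tau_t^0)\big],&
J_t&=\Eb_\theta\sum_h\ip{\bar d_{t,h}}{\Delta_h^\theta},\\
D_t&=\Eb_\theta\Eb_t\big(\varphi_t^\theta-\varphi_t^{\theta^*}\big)^2,&
\Kc_t&=\sum_h\Eb_{x\sim\bar d_{t,h}}\KL\big(P_h(\cdot|x)\,\|\,\widehat P_{t,h}(\cdot|x)\big),
\end{align*}
with $\Kc_t=\infty$ in the model-free case.

{\bf Step I: Simplifying the regret term.} Run any policy, and let $\nu$ be the first step at which the running sum of true gaps exceeds one. The gaps before $\nu$ sum to at most one. Given the past through $x_\nu$, the gaps from $\nu$ on have expected sum at most $V_\nu^*(s_\nu)\le1$. By \eqref{eq:gap}, the suboptimality of the policy is therefore at most $2\Eb\,b^{\theta^*}(\tau)$. Put $\bar b_t=\Eb_\theta b^\theta$. Since $\pi_t^1=\pi_{t-1}^0$,
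\begin{equation}\label{eq:s1}
\Eb\,\Reg(T)\le1+4\,\Eb\sum_t\big(O_t+\Eb_t\bar b_t(\tau_t^0)\big).
\end{equation}

{\bf Step II: Bounding the cost of a switch.} We claim that
\begin{equation}\label{eq:s2}
\Eb_t\bar b_t(\tau_t^0)\le3J_t+\gamma\min\{1,112H\Kc_t\}.
\end{equation}
Let $\Eb^j$ and $\widehat\Eb^j$ be expectations over $(\theta_t,\tau_t^0)$ given $j_t=j$, under $P$ and $\widehat P_t$ respectively. We have $\Eb^{H+1}\bar b_t\le J_t$ and $\bar b_t\le1$, which settles the model-free case. For finite $\Lambda$, put
\[
F(\tau)=\sum_h\Big(2\,\Eb_\theta\Delta_h^\theta(x_h)+18\,\Hel\big(P_h(\cdot|x_h),\widehat P_{t,h}(\cdot|x_h)\big)\Big)\in[0,38H].
\]
Under $\widehat P_t$, the law of $x_h$ is $\widehat d_{t,h}$ for every switching time, by induction on $h$. So for $j\le H$,
\[
\Eb^j\bar b_t\le\widehat\Eb^jF=\widehat\Eb^{H+1}F\le2\,\Eb^{H+1}F+76H\Kc_t\le4J_t+112H\Kc_t.
\]
The first inequality is Lemma~\ref{lem:hel}(2). The second is Lemma~\ref{lem:hel}(1), because by the chain rule $\Kc_t$ is the divergence between the two unswitched laws. Averaging over $j_t$ proves \eqref{eq:s2}.

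By construction, $\prod_t\widehat P_{t,h}(s_{t,h+1}|x_{t,h})\ge|\Pc_h|^{-1}\prod_tP_h(s_{t,h+1}|x_{t,h})$. Take logarithms and expectations, and recall that $x_{t,h}$ has law at least $\bar d_{t,h}/2$. This gives $\Eb\sum_t\Kc_t\le2H\Lambda$. Hence the last term of \eqref{eq:s2} has expected sum $O(\gamma W)$.

{\bf Step III: Assigning credit.} We claim that
\begin{equation}\label{eq:s3}
J_t\le2\kappa H\sqrt{CD_t/\gamma}+B_t.
\end{equation}
Drop the index $t$ and let $g^\theta=r^\theta-r^*$. Apply \eqref{eq:gap} to the unswitched mixture and to $\pi^\theta$, and subtract. Since $\Eb_\theta(d_h^\theta-\bar d_h)=0$,
\[
J=\Eb_\theta\sum_h\ip{d_h^\theta-\bar d_h}{r_h^\theta+e_h^\theta}\le\Eb_\theta\sum_h\ip{d_h^\theta-\bar d_h}{g_h^\theta}+B.
\]
Let $\Psi_h^\theta$ be the value function of $\sigma$ for the reward $g^\theta$ under the true kernels. Put $A_h^\theta=g_h^\theta+P_h\Psi_{h+1}^\theta-\Psi_h^\theta$. Replacing $g^\theta$ by $A^\theta$ changes the value of every policy by the same constant. Also $\Eb_\theta\sum_x(d_h^\theta-\bar d_h)^2/\bar d_h\le\sum_x\mu_h\le C$. By Cauchy--Schwarz,
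\begin{equation}\label{eq:dec}
J-B\le\Big(HC\;\Eb_\theta\sum_h\ip{\bar d_h}{(A_h^\theta)^2}\Big)^{1/2}.
\end{equation}

Fix $\theta$ and let $Y_j=\sum_{h<j}g_h^\theta(x_h)+\Psi_j^\theta(s_j)$. This is the conditional mean of $g^\theta(\tau^0)$ given switching time $j$ and the trajectory up to $s_j$. Each $j\in[H+1]$ has probability at least $\gamma/H$. With $\bar g=\Eb_tg^\theta(\tau^0)$, Jensen's inequality gives
\[
\Var\big(g^\theta(\tau^0)\big)\ge\frac\gamma H\sum_{j=1}^{H+1}\Eb^{H+1}(Y_j-\bar g)^2
\ge\frac\gamma{4H}\sum_{h=1}^H\Eb^{H+1}(Y_{h+1}-Y_h)^2
\ge\frac\gamma{4H}\sum_h\ip{\bar d_h}{(A_h^\theta)^2}.
\]
The last step uses $A_h^\theta(x_h)=\Eb^{H+1}[Y_{h+1}-Y_h\mid x_h]$. Finally, $\tau^1$ is conditionally independent of $\tau^0$, so
\[
\Var\big(g^\theta(\tau^0)\big)\le\Eb_t\big(g^\theta(\tau^0)-g^\theta(\tau^1)\big)^2\le\kappa^2\,\Eb_t(\varphi^\theta-\varphi^{\theta^*})^2.
\]
Together with \eqref{eq:dec}, this proves \eqref{eq:s3}.

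{\bf Step IV: Summing over rounds.} Let $a=6\kappa H\sqrt{C/\gamma}$, so that $\lambda=a^{-1}\sqrt{\log N/T}\le1$. We show that both sampling rules satisfy
\begin{equation}\label{eq:s4}
\Eb\sum_t\big(O_t+a\sqrt{D_t}\big)\le6a\sqrt{T\log N}.
\end{equation}

\emph{Exact posterior.} Condition on the history and write $Z=(\tau_t^0,\tau_t^1)$. Let $I'=I(\theta^*;Z)$, $I''=I(\theta^*;o_t\mid Z)$ and $I_t=I'+I''$ denote mutual informations. Then $\Eb\sum_tI_t\le\log N$. The pair $(\theta,Z)$ has the product of the marginals of $(\theta^*,Z)$ as its law. By Pinsker's inequality, the posterior mean of $O_t$ is thus at most $\sqrt{I'/2}$.

Let $\bar\varphi=\Eb[\varphi_t^{\theta^*}\mid Z]$. Pinsker's inequality also gives $\Eb(\varphi_t^{\theta^*}-\bar\varphi)^2\le I''/2$. Lemma~\ref{lem:hel}(1) then gives $\Eb(\varphi_t^\theta-\bar\varphi)^2\le I''+2I'$. So the posterior mean of $D_t$ is at most $4I_t$, and Cauchy--Schwarz yields \eqref{eq:s4}.

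\emph{Frequentist rule.} Let $\nu\le T$ be the last round with $\theta^*\in\Vc_t$. The event $\{t\le\nu\}$ is determined before round $t$. Put
\[
z_t^\theta=\lambda\big(b^\theta-b^{\theta^*}\big)(\tau_t^0),\qquad R_t=\Eb_\theta\Big[e^{z_t^\theta}\sqrt{\ell_t(\theta)/\ell_t(\theta^*)}\Big].
\]
The sum $\sum_{\theta\in\Vc_t}w_t(\theta)/w_t(\theta^*)$ starts at no more than $N$. Updating the weights multiplies it by $R_t$, and shrinking $\Vc_t$ can only decrease it. It is at least one while $\theta^*$ is present. Hence $\sum_{t\le\nu}(R_t-1)\ge\sum_{t\le\nu}\log R_t\ge-\log N$.

Given the two trajectories, the square root in $R_t$ has mean at most $1-(\varphi_t^\theta-\varphi_t^{\theta^*})^2/2$. For $|z|\le1$ we have $1/3\le e^z\le1+z+z^2$. So $\Eb_tR_t-1\le-\lambda O_t+\lambda^2-D_t/6$, and
\[
\Eb\sum_{t\le\nu}\Big(O_t+\frac{D_t}{6\lambda}\Big)\le\frac{\log N}\lambda+\lambda T.
\]
Now use $a\sqrt{D_t}\le D_t/(6\lambda)+3\lambda a^2/2$. Rounds after $\nu$ contribute at most $1+a$ by Lemma~\ref{lem:conf}. This proves \eqref{eq:s4}.

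Combining \eqref{eq:s1}--\eqref{eq:s3}, \eqref{eq:s4} and Lemma~\ref{lem:bell} gives
\[
\Eb\,\Reg(T)=O\Big(\sqrt{\Gamma T/\gamma}+\gamma W+H\sqrt{CT\beta\log T}\Big).
\]
If $\gamma<1/2$, the first two terms both equal $(\Gamma TW)^{1/3}$. Otherwise $W^2\le8\Gamma T$, and both are $O(\sqrt{\Gamma T})$.\qed

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}
A transition class can only help the learner, so we replace $\Lambda=\infty$ by $\max\{5n^2,T\}$. Set
\[
m=\Big\lfloor\frac H{2n+1}\Big\rfloor-1,\qquad K=2^{\lfloor\log_2(C/8)\rfloor},\qquad L=\Big\lfloor\frac{\log N}{4n}\Big\rfloor,\qquad \rho=\Big\lfloor\frac\Lambda{5n}\Big\rfloor,
\]
\[
q=\min\Big\{1,\frac\rho{12T}\Big\},\qquad
\epsilon=\frac1{17}\min\Big\{1,\Big(\frac{\bar\kappa^2m^2KLq}T\Big)^{1/3}\Big\},\qquad\alpha=\frac\epsilon m.
\]
Then $m\ge1$, $K\ge16$, $1\le L\le T/48$ and $\rho\ge n$.

{\bf Step I: The MDPs.} The actions are $0$ and $1$. The first transition draws a uniform \emph{prompt} in $[L]$ and a uniform \emph{tag} $z\in[100T^2]$. The next $\log_2K$ actions spell a \emph{lane} in $[K]$. The state keeps the prompt, the tag and the lane. Then come $m$ blocks of $2n+1$ steps each, followed by $n$ final steps. This takes at most $H$ steps, and any further steps are idle.

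\emph{Blocks.} Each block starts by placing in the state a bit $y=0$ and a fresh array $X:\{0,1\}^n\to\{0,1\}$. The array is uniform among \emph{balanced} arrays, which have exactly $2^{n-1}$ ones. Write the actions of the block as $(u,u',w)\in\{0,1\}^n\times\{0,1\}^n\times\{0,1\}$. The state does not record them.

If $u_j=1$, the corresponding step shifts the array by the $j$th unit vector of $\{0,1\}^n$, and likewise for $u_j'$. After the shifts by $u$, the entry at the origin is set to zero. In terms of the initial array $X$, the array at the last step is
\[
X'(v)=X(v\oplus u\oplus u')\,\one\{v\ne u'\}.
\]
Call the block a \emph{deviation} unless $u=u'$ and $w=0$.

\emph{Alarms.} Block $i$ has a table $\omega_i$ that assigns to each tag either $\bot$ or a pair $(k,\eta)\in\{0,1\}^{n+1}\times\{0,1\}^{2n}$. The tables are the only unknown part of the transitions.
\begin{itemize}
\item If $\omega_i(z)=\bot$, each of the first $2n$ steps replaces $y$ by a fresh uniform bit, and no alarm sounds.
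\item If $\omega_i(z)=(k,\eta)$, the step of $u_j$ adds $k_ju_j\oplus\eta_j$ to $y$, and the step of $u_j'$ adds $k_ju_j'\oplus\eta_{n+j}$. After the last action, an alarm sounds if $y\oplus k_{n+1}w\oplus\bigoplus_j\eta_j=1$.
\end{itemize}
In the second case the tested bit is the inner product of $k$ with $(u\oplus u',w)$ modulo two. So only a deviation can raise an alarm. After an alarm the state records its block index $i_0$, the later blocks are idle, and the $n$ final actions are recorded as a password. Without an alarm the final actions are ignored.

\emph{Rewards.} For each prompt, $\theta$ specifies a lane, a password and two elements $\xi,\xi'$ of the field $\mathbb F_{2^n}\cong\{0,1\}^n$. Thus $|\Theta|\le2^{4nL}\le N$. Identify $1,\ldots,m$ with distinct field elements and put $u_i^*=\xi+i\xi'$. For uniform $\theta$, these keys are uniform and pairwise independent. Let $\chi\in\{0,1\}$ indicate that the episode took the lane specified by $\theta$. The reward $r^\theta$ is as follows.
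\begin{itemize}
\item If $\chi=1$ and block $i$ is not idle, its first step pays $\alpha X(u_i^*)$ and its last step pays $\alpha\one\{w=X'(u_i^*)\}$. Every other block pays $\alpha$ at its last step.
\item The last of the final steps pays $1/2$ if there was no alarm. After an alarm it pays $1/2+\chi\alpha(m-i_0)/2$ for the correct password, and zero otherwise.
\end{itemize}
Every return is at most $2\epsilon+1/2\le1$.

{\bf Step II: Checking the assumptions.} Under $r^\theta$, the last reward of a block can always be collected, whatever the earlier actions. By backward induction, the expected optimal value after block $i$ is
\[
\tfrac12+\alpha(m-i)(1+\chi/2),
\]
whether or not that block raises an alarm. Hence the optimal $Q$-function depends neither on $y$ nor on the tables. Call it $f^\theta$. Its Bellman equation reads $P_hV_{h+1}^\theta=f_h^\theta-r_h^\theta$ for all tables. So realizability holds, and completeness holds with $\Gc_h=\{f_h^\theta-r_h^\theta:\theta\in\Theta\}$.

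Let $\pi^\theta$ spell its lane, play $u=u'=u_i^*$ and $w=X'(u_i^*)$ in block $i$, and spell its password. This policy is greedy at every state. Along its own trajectories $X'(u_i^*)=0$, so it never deviates and never raises an alarm.

Given the prompt, the array at any step under $\pi^\theta$ is an injective function of the initial array, because two balanced arrays cannot differ in only one entry. It has $2^{n-1}$ or $2^{n-1}-1$ ones, and such arrays are at most twice as numerous as balanced ones. The prompt and the tag are uniform, and the lane, the bit $y$ and the action take at most $4K$ joint values. Therefore $\sum_x\mu_h(x)\le8K\le C$.

{\bf Step III: A small transition class.} Let $\psi$ be the law of an entry that is $\bot$ with probability $1-q$ and a uniform pair otherwise. In the \emph{ideal} environment, every block of every episode uses a fresh entry from $\psi$. Because of the masks $\eta_j$, the bits $y$ are then independent and uniform for every $k$, just as for $\bot$, even under adaptive actions. So, given everything observed through its last action,
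\begin{equation}\label{eq:alarm}
\text{each deviation raises an alarm with probability exactly }q/2.
\end{equation}

We now imitate the ideal environment with a short list of tables. Draw $S=2^{5n\rho}$ tables with independent entries from $\psi$, and note that $\log S\le\Lambda$. Fix $2T$ distinct tags. The entries of a uniformly chosen table at these tags follow the empirical law of $S$ samples from $\psi^{\otimes2T}$. Let $\mathcal A$ be the set of entry vectors with at most $\rho$ entries other than $\bot$. Then
\[
|\mathcal A|\le(1+2T\,2^{3n+1})^\rho\le2^{4n\rho},\qquad\psi^{\otimes2T}(\mathcal A^c)\le(2eqT/\rho)^\rho\le2^{-\rho}.
\]
The expected total variation distance between the empirical law and $\psi^{\otimes2T}$ is therefore at most $\frac12\sqrt{|\mathcal A|/S}+2^{-\rho}\le2^{1-\rho}$. Fix a list that achieves this bound on average over the tags.

Our prior draws $\theta^*$ uniformly, and draws each $\omega_i$ independently and uniformly from the list. Each kernel depends on at most one table, so $|\Pc_h|\le S$. Two of the $2T$ tags coincide with probability at most $0.02$. Thus, for every learner, the joint laws of $\theta^*$ and the history in the real and ideal environments are within $0.02+m2^{1-\rho}<0.1$ in total variation.

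{\bf Step IV: Information requires alarms.} Assume for now that $\epsilon T\ge L$, and put $R=\lceil\epsilon T/L\rceil\le2\epsilon T/L$. Fix a learner and a prompt. In this step and the next, all counts refer to episodes with that prompt. Let $\nu$ be the first round by whose end $R$ alarms have sounded, or $T$ if there is none.

The return of such an episode is $\epsilon+\frac12\one\{\text{no alarm}\}+\delta$, where
\[
\delta=\alpha\chi\sum_{i\text{ not idle}}\zeta_i+(\text{payment for the password}),\qquad
\zeta_i=X(u_i^*)-\one\{w\ne X'(u_i^*)\},
\]
and $X,X',w$ are those of block $i$. Let $\Pb$ be the law in the ideal environment. Let $\Qb$ be the same law, except that labels are generated with $\delta$ replaced by zero for the fixed prompt. Under $\Qb$, that prompt's part of $\theta^*$ is uniform and independent of the history. Property \eqref{eq:alarm} still holds.

Condition on the history under $\Qb$. Since $X$ is balanced and $X'$ is within one entry of balanced, $|\Eb\zeta_i|\le2^{-n}$. Always $|\zeta_i|\le1$. If block $i$ is not a deviation, then $\zeta_i=X(u_i^*)\one\{u=u_i^*\}$, so $\Eb\zeta_i^2\le2^{-n}$. By pairwise independence of the keys, an episode with $D$ deviations satisfies
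\[
\Eb\,\delta^2\le\frac{2\alpha^2}K\big(D+m2^{-n}+m^24^{-n}\big)+2\cdot2^{-n}\le\frac{2\alpha^2D}K+3\cdot2^{-n}.
\]

Let $D_\nu$ count the deviations through round $\nu$. At most $R+1\le2R$ alarms sound by then, so \eqref{eq:alarm} and optional stopping give $\Eb_\Qb D_\nu\le4R/q$. Only the labels have different conditional laws under $\Qb$ and $\Pb$. Since $1/4\le\Phi\le3/4$, the divergence between Bernoulli laws with means $\Phi(x)$ and $\Phi(x')$ is at most $16(x-x')^2/(3\bar\kappa^2)$. Each label involves two episodes. For the laws of $\theta^*$ and the history through round $\nu$, the chain rule gives
\begin{equation}\label{eq:kl}
\KL(\Qb_\nu\|\Pb_\nu)\le\frac{32}{3\bar\kappa^2}\Big(\frac{2\alpha^2}K\Eb_\Qb D_\nu+6T2^{-n}\Big)
\le\frac{172\,\epsilon^3T}{\bar\kappa^2m^2KLq}+\frac1{64}<0.08.
\end{equation}
By Pinsker's inequality, these laws are within $0.2$ in total variation.

{\bf Step V: Bounding the regret.} Let $E$ be the event that both of the following hold through round $\nu$:
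\begin{itemize}
\item no correct password is recorded;
\item at least $R$ alarms sound, or at least $T/(2L)$ episodes take a wrong lane.
\end{itemize}
Consider all $T$ rounds under $\Qb$. A correct password is recorded with probability at most $2T2^{-n}$. The prompt occurs fewer than $T/L$ times with probability at most $e^{-T/(4L)}\le e^{-12}$. By Markov's inequality, more than half of its episodes take the correct lane with probability at most $2/K\le1/8$. If fewer than $R$ alarms sound, then $\nu=T$. Hence $\Qb(E)>0.8$, and by Steps III and IV the event $E$ has probability at least $1/2$ in the real environment.

By \eqref{eq:gap}, the expected regret is the expected sum of the true gaps, which are nonnegative. A wrong lane contributes $\epsilon/2$ to this sum. An alarm followed by a wrong password contributes at least $1/2$. On $E$, the prompt therefore contributes at least $\min\{R/2,\epsilon T/(4L)\}=\epsilon T/(4L)$. Summing over the $L$ prompts,
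\begin{equation}\label{eq:l1}
\Eb\,\Reg(T)\ge\epsilon T/8.
\end{equation}

For the square-root term, keep only the prompt and the lane, so that the transitions are known. Let the correct lane pay $\epsilon'/2$ and the others zero, where $\epsilon'=\frac1{17}\min\{1,\bar\kappa\sqrt{KL/T}\}$. Repeat Steps IV and V with $\nu=T$ and $\delta=\chi\epsilon'/2$. The divergence is at most $16\epsilon'^2T/(3\bar\kappa^2KL)<0.02$, so
\begin{equation}\label{eq:l2}
\Eb\,\Reg(T)\ge\epsilon'T/8.
\end{equation}
Since $\epsilon'T\ge L/17$, this also covers the case $\epsilon T<L$ set aside in Step IV. Choose the better of the two constructions. The stated bound follows from \eqref{eq:l1} and \eqref{eq:l2}, because
\[
m\ge\frac H{9n},\qquad K\ge\frac C{16},\qquad L\ge\frac{\log N}{8n},\qquad qT\ge\min\Big\{T,\frac\Lambda{120n}\Big\}.
\]

It remains to make the greedy policies unique. Add $\varsigma\one\{a=\pi_h^\theta(s)\}$ to $r_h^\theta$ and divide all rewards by $1+H\varsigma$. The optimal $Q$-functions are still independent of the tables, and $\pi^\theta$ becomes the only greedy policy. The expected regret of every learner changes by $O(T^2H\varsigma)$, which is negligible for small $\varsigma>0$.\qed

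\section{Technical lemmas}
We use the standard inequalities $\mathrm{TV}^2\le\Hel\le\KL$. Part (2) below is a form of the subadditivity of squared Hellinger distance~\cite{foster}, proved here for completeness.

\begin{lemma}\label{lem:hel}
(1) If $0\le F\le M$, then $\Eb_PF\le2\Eb_QF+2M\,\Hel(P,Q)$.

(2) Let $P$ and $Q$ be laws of a finite sequence with conditional kernels $P_i$ and $Q_i$. Let $\eta_i=\Hel(P_i,Q_i)$, a function of the first $i-1$ terms. If $0\le F\le1$, then $\Eb_PF\le2\Eb_QF+18\,\Eb_Q\sum_i\eta_i$.
\end{lemma}
\begin{proof}
Part (1) follows from $P\le2Q+2(\sqrt P-\sqrt Q)^2$.

For (2), stop the sequence just before the first $i$ with $\sum_{k\le i}\eta_k>1$. Let $P',Q'$ be the stopped laws, and let $A\le1$ be the sum of the $\eta_i$ over the terms drawn. The kernels $\sqrt{P_iQ_i}/(1-\eta_i/2)$ are stochastic, and $\prod_i(1-\eta_i/2)^{-1}\le1+A$. So $1\le\sum\sqrt{P'Q'}\,(1+A)$, and
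\[
\Hel(P',Q')\le2\sum\sqrt{P'Q'}\,A\le2\Eb_QA+\tfrac12\Hel(P',Q')+2\Eb_QA^2.
\]
Thus $\Hel(P',Q')\le8\Eb_QA$. Apply (1) to the function that equals one if the sequence was stopped and equals $F$ otherwise. By Markov's inequality, the sequence is stopped with $Q$-probability at most $\Eb_Q\sum_i\eta_i$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{benor} M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. \emph{SIAM J. Comput.}, 1992.
\bibitem{cesa} N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Regret minimization under partial monitoring. \emph{Math. Oper. Res.}, 2006.
\bibitem{chen} F. Chen, Z. Jia, A. Rakhlin, and T. Xie. Outcome-based online reinforcement learning: Algorithms and fundamental limits. arXiv:2505.20268, 2025.
\bibitem{human} X. Chen, H. Zhong, Z. Yang, Z. Wang, and L. Wang. Human-in-the-loop: Provably efficient preference-based reinforcement learning with general function approximation. \emph{ICML}, 2022.
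\bibitem{christiano} P. Christiano, J. Leike, T. Brown, M. Martic, S. Legg, and D. Amodei. Deep reinforcement learning from human preferences. \emph{NeurIPS}, 2017.
\bibitem{derman} C. Derman and R. Strauch. A note on memoryless rules for controlling sequential control processes. \emph{Ann. Math. Statist.}, 1966.
\bibitem{feng} S. Feng and J. Fu. Thompson sampling in online RLHF with general function approximation. arXiv:2505.23927, 2025.
\bibitem{foster} D. Foster, Y. Han, J. Qian, and A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. \emph{NeurIPS}, 2024.
\bibitem{grimm} C. Grimm, A. Barreto, S. Singh, and D. Silver. The value equivalence principle for model-based reinforcement learning. \emph{NeurIPS}, 2020.
\bibitem{jia} Z. Jia, A. Rakhlin, and T. Xie. Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. arXiv:2502.10581, 2025.
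\bibitem{jin} C. Jin, Q. Liu, and S. Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. \emph{NeurIPS}, 2021.
\bibitem{liu} H. Liu, C.-Y. Wei, and J. Zimmert. An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882, 2025.
\bibitem{ouyang} L. Ouyang et al. Training language models to follow instructions with human feedback. \emph{NeurIPS}, 2022.
\bibitem{ren} X. Ren and T. Xie. When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531, 2026.
\bibitem{russo} D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. \emph{J. Mach. Learn. Res.}, 2016.
\bibitem{sun} W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal, and J. Langford. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. \emph{COLT}, 2019.
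\bibitem{wang} Y. Wang, Q. Liu, and C. Jin. Is RLHF more difficult than standard RL? A theoretical perspective. \emph{NeurIPS}, 2023.
\bibitem{wu} R. Wu and W. Sun. Making RL with preference-based feedback efficient via randomization. \emph{ICLR}, 2024.
\bibitem{wyner} A. Wyner. The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory}, 1975.
\bibitem{xie} T. Xie, D. Foster, Y. Bai, N. Jiang, and S. Kakade. The role of coverage in online reinforcement learning. \emph{ICLR}, 2023.
\bibitem{zhang} T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. \emph{SIAM J. Math. Data Sci.}, 2022.
\end{thebibliography}
\end{document}
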